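# A short proof of the asymptotic equivalence of the monotone NPMLE and a Grenander-type estimator in multi-sample biased sampling models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chan, Ling, Sit and Yam (2021) proved that, in $s$-sample biased sampling models, the nonparametric maximum likelihood estimator (NPMLE) of a decreasing density and a Grenander-type estimator differ by $o_p(n^{-1/3})$ at an interior point and have a Chernoff limit there. We give a short proof under the same assumptions. These require a compact support, positive Lipschitz weights, positive limiting sample fractions, and a density that is bounded away from zero and infinity, as is the modulus of its derivative. The equivalence follows from a deterministic inequality, obtained from the min–max formula, Marshall's lemma and an integration by parts. Weak convergence is needed only for one ordinary Grenander estimator. Under the same assumptions, the inequality also shows that the two estimators differ by $O_p(n^{-1/2})$ uniformly over the support.

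**MSC2020 subject classifications:** Primary 62G07, 62G20.

**Keywords and phrases:** Asymptotic equivalence, Chernoff distribution, Marshall's lemma, min–max formula, $s$-sample biased sampling.

## 1. Introduction

A sample is biased when the chance of observing a unit depends on the value being measured. Length-biased sampling is the best-known case. Often several samples are taken from one population, each with its own selection mechanism, and they have to be combined to estimate the population distribution.

In the $s$-sample model, $G_0$ is an unknown distribution with density $g_0$ on $[a,b]$, and $w_1,\dots,w_s$ are known positive weight functions. The observations $X_{ij}$ ($i=1,\dots,s$; $j=1,\dots,n_i$) are independent, and $X_{ij}$ has distribution function $F_i$ with density

$$f_i\triangleq \frac{w_ig_0}{W_i},\qquad W_i\triangleq\int_a^b w_ig_0 .$$

The unrestricted NPMLE $\mathbb G_n$ of $G_0$ is due to Vardi [20], and its asymptotic theory to Gill, Vardi and Wellner [7]. When $g_0$ is decreasing, the monotone NPMLE $\hat g_n$ maximizes

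$$L_n(g)\triangleq\prod_{i=1}^s\frac{\prod_{j=1}^{n_i}g(X_{ij})}{\big[\int_a^b w_ig\big]^{n_i}}$$

over all decreasing densities on $[a,b]$. El Barmi and Nelson [6] treated the case $s=1$ by a change of variable. Chan, Ling, Sit and Yam [2] proved existence and uniqueness for general $s$ and found the pointwise limit distribution.

A second estimator of $g_0$ is the Grenander-type estimator $\tilde g_n$, the left derivative of the least concave majorant of $\mathbb G_n$. For a single unbiased sample, $\tilde g_n=\hat g_n$ [8]. The analogous pairs of estimators are asymptotically equivalent under random censoring [10] and in the Cox model [12]. For the present model, under Assumption 1 below, Chan, Ling, Sit and Yam [3] proved that $n^{1/3}[\tilde g_n(t_0)-\hat g_n(t_0)]\to0$ in probability at an interior point $t_0$, and obtained the Chernoff limit of $\tilde g_n(t_0)$.

Theirs is the only proof of this theorem that we know. It establishes the joint convergence of two local processes and the tightness of two inverse processes, and then applies a bivariate argmax theorem. It also draws on [7] for the limit theory of $\mathbb G_n$, and on [2] for the consistency of $\hat g_n$, the rate of $\int w_i\hat g_n$ and the limits of the local processes of $\hat g_n$.

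The aim of this article is to prove the theorem without any of these results. We compare both estimators with an oracle estimator $g_n^\circ$ that uses the true constants $W_i$. The main difficulty is that $\hat g_n$ depends on the implicitly defined constants $\int w_i\hat g_n$. However, the min–max formula places $\hat g_n$ between the smallest and the largest of the multiples $(\int w_i\hat g_n/W_i)\,g_n^\circ$. Integrating each bound against the weight that produces it forces both multipliers to be $1+O_p(n^{-1/2})$, with no preliminary consistency argument. The same lemma applies to $\mathbb G_n$, and an integration by parts completes the comparison.

The tools are classical. The min–max formula can be found in [16], and Marshall's lemma is from [14]. The oracle is the transformed Grenander estimator of [6], applied to the pooled sample; see [21] for a general theory of such transformations. Comparison with an oracle is familiar in isotonic estimation, for example from [13]. Examining the index of an extreme ratio is a standard device in Perron–Frobenius theory and in matrix scaling [17]. The limit law of the oracle is derived by the usual argument for Prakasa Rao's theorem [15], as developed in [9, 11, 19]. Our contribution is the deterministic comparison in Proposition 4.2.

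Section 2 fixes the notation, and Section 3 writes the estimators in a common form. Section 4 proves the equivalence, and Section 5 derives the limit law of the oracle. Section 6 contains some remarks. Two standard lemmas are proved in the Appendix.

## 2. Setting and notation

Throughout, $-\infty<a<b<\infty$, the density $g_0$ is decreasing, and the $w_i$ are positive and continuous on $[a,b]$. Let $n\triangleq\sum_i n_i$ and $\lambda_{ni}\triangleq n_i/n$, and assume that $\lambda_{ni}\to\lambda_i>0$. With $\mathbb F_{i,n_i}$ the empirical distribution function of the $i$-th sample, put

$$\mathbb F_n\triangleq\sum_{i=1}^s\lambda_{ni}\mathbb F_{i,n_i},\qquad \bar F_n\triangleq\sum_{i=1}^s\lambda_{ni}F_i,\qquad \Delta_n\triangleq\|\mathbb F_n-\bar F_n\|_\infty .$$

Kolmogorov's theorem, applied to each sample, gives $\Delta_n=O_p(n^{-1/2})$. We work on the almost sure event that the ordered observations satisfy $a=T_0<T_1<\dots<T_n<b$. Measures are identified with their distribution functions, and $K(u,v]\triangleq K(v)-K(u)$.

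For a probability distribution $G$ on $[a,b]$, define

$$h_G\triangleq\sum_{i=1}^s\frac{\lambda_{ni}w_i}{\int w_i\,dG},\qquad r_i(G)\triangleq\frac{\int w_i\,dG}{W_i},$$

and let $\underline r(G)$ and $\overline r(G)$ be the smallest and the largest of the $r_i(G)$. Write $h_n\triangleq h_{G_0}$ and $H_n(t)\triangleq\int_a^t h_n$. Then $d\bar F_n=g_0\,dH_n$, and a termwise comparison gives

$$\underline r(G)\le \frac{h_n}{h_G}\le\overline r(G).\tag{2.1}$$

Vardi's estimator [20] is

$$d\mathbb G_n=\frac{d\mathbb F_n}{A_n\sum_k\lambda_{nk}w_k/\mathbb V_{nk}},\tag{2.2}$$

where $A_n$ normalizes the total mass to one, $\mathbb V_{ns}=1$, and the positive numbers $\mathbb V_{ni}$ solve

$$\int\frac{w_i/\mathbb V_{ni}}{\sum_k\lambda_{nk}w_k/\mathbb V_{nk}}\,d\mathbb F_n=1,\qquad i=1,\dots,s-1.\tag{2.3}$$

We write $\hat G_n$ for the distribution with density $\hat g_n$.

## 3. Characterization of $\hat g_n$ and $\tilde g_n$

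Let $K$ be a distribution with finite support in $(a,b)$. Let $q$ be positive and continuous on $[a,b]$, and put $Q(t)\triangleq\int_a^tq$. For $t\in(a,b]$, let $\operatorname{slo}(K,q)(t)$ be the left derivative at $Q(t)$ of the least concave majorant of $K\circ Q^{-1}$. This majorant is piecewise linear and touches $K\circ Q^{-1}$ at its vertices. Hence $k=\operatorname{slo}(K,q)$ has the following property.

> **(P)** $k$ is a left-continuous decreasing step function on $(a,b]$. The gap $D(t)\triangleq\int_a^t kq-K(t)$ is nonnegative, and it vanishes at $a$, at $b$ and at every jump of $k$.

A *block* of $k$ is a maximal interval $(\sigma,\tau]$ on which $k$ is constant, so that $D(\sigma)=D(\tau)=0$. The next lemma is the min–max formula of isotonic regression [16]. Its proof is recalled in the Appendix.

**Lemma 3.1.** *Suppose that $k$ satisfies (P) and that $t$ lies in the block $(\sigma,\tau]$. For $a\le u<t\le v\le b$,*

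$$\frac{K(\sigma,v]}{Q(\sigma,v]}\le k(t)\le\frac{K(u,\tau]}{Q(u,\tau]}.\tag{3.1}$$

*Consequently,*

$$k(t)=\inf_{a\le u<t}\ \sup_{t\le v\le b}\frac{K(u,v]}{Q(u,v]},\tag{3.2}$$

*and (P) characterizes $\operatorname{slo}(K,q)$.*

By definition, $\tilde g_n=\operatorname{slo}(\mathbb G_n,1)$. The following lemma restates the likelihood equations of the two NPMLEs (compare [2] and [20]).

**Lemma 3.2.** *We have (i) $\hat g_n=\operatorname{slo}(\mathbb F_n,h_{\hat G_n})$ on $(a,b]$, and (ii) $d\mathbb G_n=d\mathbb F_n/h_{\mathbb G_n}$.*

*Proof.* (i) Since $L_n(cg)=L_n(g)$ for $c>0$, the estimator $\hat g_n$ maximizes $L_n$ over all positive multiples of decreasing densities. The maximum is positive.

Lower $\hat g_n$ to $\hat g_n(T_j)$ on each $(T_{j-1},T_j]$, and to $0$ on $(T_n,b]$. This preserves the numerator of $L_n$. It would strictly reduce the denominator if it changed $\hat g_n$ on a set of positive measure. Being monotone, $\hat g_n$ must therefore already be this left-continuous step function.

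Fix $t\in[a,b]$ and let $g_\varepsilon\triangleq(1+\varepsilon1_{[a,t]})\hat g_n$. Then

$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\frac1n\log L_n(g_\varepsilon)=\mathbb F_n(t)-\int_a^t\hat g_nh_{\hat G_n}.$$

The function $g_\varepsilon$ is decreasing for $\varepsilon\ge0$, so this derivative is at most zero. If $t=b$ or $t$ is a jump of $\hat g_n$, then $g_\varepsilon$ is also decreasing for small $\varepsilon<0$, so the derivative is zero. This is (P).

(ii) The $s$ integrals of the form (2.3), weighted by $\lambda_{ni}$, sum to one. Hence (2.3) also holds for $i=s$. It follows that $\int w_i\,d\mathbb G_n=\mathbb V_{ni}/A_n$ for every $i$, so the denominator in (2.2) is $h_{\mathbb G_n}$. $\square$

Replacing $h_{\hat G_n}$ by $h_n$ in (i) defines the oracle estimator

$$g_n^\circ\triangleq\operatorname{slo}(\mathbb F_n,h_n).$$

It is the ordinary Grenander estimator of the pooled points $H_n(X_{ij})$, evaluated at $H_n(t)$. We put $F_n^\circ(t)\triangleq\int_a^tg_n^\circ h_n$ and denote the gap by $D_n\triangleq F_n^\circ-\mathbb F_n$.

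## 4. Asymptotic equivalence of $\tilde g_n$ and $\hat g_n$

Fix $t_0\in(a,b)$. We use the conditions of [3], except that their Lipschitz condition on $w_i\circ g_0^{-1}$ is not needed.

**Assumption 1.**

- (i) $g_0$ is differentiable on $(a,b)$, and $0<\inf|g_0'|\le\sup|g_0'|<\infty$.
- (ii) For some $0<m<M<\infty$, the functions $g_0,w_1,\dots,w_s$ take values in $[m,M]$ on $[a,b]$.
- (iii) Each $w_i$ is Lipschitz, with constant at most $\Lambda$.

Let $\mathbb W$ be a standard two-sided Brownian motion with $\mathbb W(0)=0$, and put

$$\mathbb Y\triangleq\arg\max_y\{\mathbb W(y)-y^2\},\qquad \eta\triangleq\sum_{i=1}^s\lambda_i\frac{w_i(t_0)}{W_i}.$$

**Theorem 4.1** (Theorem 4.1 of [3]). *Under Assumption 1,*

$$n^{1/3}[\tilde g_n(t_0)-\hat g_n(t_0)]\xrightarrow{\mathbb P}0$$

*and*

$$n^{1/3}\eta^{1/3}\Big|\tfrac12g_0'(t_0)g_0(t_0)\Big|^{-1/3}[\tilde g_n(t_0)-g_0(t_0)]\xrightarrow{d}2\mathbb Y.\tag{4.1}$$

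The proof has a deterministic part and a probabilistic part. In this section, $C$ denotes a constant that depends only on $m$, $M$, $\Lambda$ and $b-a$, and that may change from line to line.

**Proposition 4.2.** *Under Assumption 1 (ii)–(iii), for all sample sizes and all $t\in(a,b]$,*

$$|\hat g_n(t)-g_n^\circ(t)|+|\tilde g_n(t)-g_n^\circ(t)|\le C\Delta_n\,[1+g_n^\circ(t)].$$

**Proposition 4.3.** *Under Assumption 1, (4.1) holds with $g_n^\circ$ in place of $\tilde g_n$.*

Proposition 4.2 rests on two lemmas. The first is Marshall's lemma [14] in the scale $H_n$. The second controls the normalizing constants of both estimators.

**Lemma 4.4.** *We have $\|F_n^\circ-\bar F_n\|_\infty\le\Delta_n$ and $0\le D_n\le2\Delta_n$.*

**Lemma 4.5.** *Let Assumption 1 (ii)–(iii) hold. Let $G$ and $\Phi$ be probability distributions on $(a,b]$ with $\|\Phi-\bar F_n\|_\infty\le\Delta_n$, and put $d\nu\triangleq d\Phi/h_n$. If*

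$$\underline r(G)\,d\nu\le dG\le\overline r(G)\,d\nu,\tag{4.2}$$

*then $|\underline r(G)-1|\le C\Delta_n$ and $|\overline r(G)-1|\le C\Delta_n$.*

We prove the two lemmas, then Proposition 4.2, and then the theorem. Proposition 4.3 is proved in Section 5. Note that under Assumption 1 (ii)–(iii), both $h_n$ and $r_i(G)$ lie in $[m/M,M/m]$, and the functions $1/h_n$ and $w_i/h_n$ are Lipschitz with constant at most $C$.

*Proof of Lemma 4.4.* As a function of $H_n(t)$, the function $\bar F_n(t)$ is concave, because its slope $g_0$ is decreasing. So in this scale $\bar F_n+\Delta_n$ is a concave majorant of $\mathbb F_n$, and $F_n^\circ$ is the least one. Therefore

$$\bar F_n-\Delta_n\le\mathbb F_n\le F_n^\circ\le\bar F_n+\Delta_n.\qquad\square$$

*Proof of Lemma 4.5.* The function $\Phi-\bar F_n$ vanishes at $a$ and $b$. For Lipschitz $\phi$, integration by parts gives

$$\Big|\int\phi\,d(\Phi-\bar F_n)\Big|\le\Delta_n\int_a^b|\phi'|.$$

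Take $\phi=1/h_n$ and $\phi=w_i/h_n$. Since $d\bar F_n/h_n=dG_0$, we obtain

$$|\nu(a,b]-1|\le C\Delta_n,\qquad\Big|\int w_i\,d\nu-W_i\Big|\le C\Delta_n.\tag{4.3}$$

Let $r$ be either $\underline r(G)$ or $\overline r(G)$, and choose $i$ with $r_i(G)=r$, so that $\int w_i\,dG=rW_i$. By (4.2), the measure $G-r\nu$ has constant sign. Since $w_i\ge m$,

$$m\,\big|1-r\nu(a,b]\big|\le\Big|\int w_i\,d(G-r\nu)\Big|=r\,\Big|W_i-\int w_i\,d\nu\Big|\le C\Delta_n .$$

Together with the first bound in (4.3) and $r\le M/m$, this gives $|1-r|\le C\Delta_n$. $\square$

*Proof of Proposition 4.2.* (i) Consider $\hat g_n$. By Lemma 3.2 (i), formula (3.2) represents $\hat g_n$ and $g_n^\circ$ with the same nonnegative numerators $\mathbb F_n(u,v]$. The denominators are $\int_u^vh_{\hat G_n}$ and $\int_u^vh_n$, respectively. Hence (2.1) gives

$$\underline r(\hat G_n)\,g_n^\circ\le\hat g_n\le\overline r(\hat G_n)\,g_n^\circ .$$

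This is (4.2) for $G=\hat G_n$ and $\Phi=F_n^\circ$. Lemmas 4.4 and 4.5 then yield $|\hat g_n-g_n^\circ|\le C\Delta_ng_n^\circ$.

(ii) Consider $\tilde g_n$, and put $d\nu\triangleq d\mathbb F_n/h_n$. By Lemma 3.2 (ii) and (2.1), condition (4.2) holds for $G=\mathbb G_n$ and $\Phi=\mathbb F_n$. So $\underline r\triangleq\underline r(\mathbb G_n)$ and $\overline r\triangleq\overline r(\mathbb G_n)$ are within $C\Delta_n$ of one.

Since $d\nu=g_n^\circ\,dx-dD_n/h_n$, integration by parts gives, for $u<v$,

$$\nu(u,v]=\int_u^vg_n^\circ+\frac{D_n(u)}{h_n(u)}-\frac{D_n(v)}{h_n(v)}+\int_u^vD_n\cdot\Big(\frac1{h_n}\Big)'.$$

By Lemma 4.4, the last term is at most $C\Delta_n(v-u)$ in absolute value. Let $(\sigma,\tau]$ be the block of $g_n^\circ$ that contains $t$. We have $D_n(\sigma)=D_n(\tau)=0$ and $D_n\ge0$, and $g_n^\circ$ is decreasing. Thus, for $a\le u<t\le v\le b$,

$$\frac{\nu(\sigma,v]}{v-\sigma}\le g_n^\circ(t)+C\Delta_n,\qquad\frac{\nu(u,\tau]}{\tau-u}\ge g_n^\circ(t)-C\Delta_n .$$

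In formula (3.2) for $\tilde g_n=\operatorname{slo}(\mathbb G_n,1)$, take $u=\sigma$ for an upper bound and $v=\tau$ for a lower bound. Using (4.2), we get

$$\underline r\,[g_n^\circ(t)-C\Delta_n]\le\tilde g_n(t)\le\overline r\,[g_n^\circ(t)+C\Delta_n].$$

Since $\underline r\le\overline r\le M/m$, it follows that $|\tilde g_n(t)-g_n^\circ(t)|\le C\Delta_n[1+g_n^\circ(t)]$. $\square$

*Proof of Theorem 4.1.* Taking $u=a$ in (3.2) gives

$$g_n^\circ(t_0)\le \frac1{H_n(t_0)}\le \frac{M}{m(t_0-a)}.$$

By Proposition 4.2, both $\hat g_n(t_0)$ and $\tilde g_n(t_0)$ equal $g_n^\circ(t_0)+O_p(n^{-1/2})$. This proves the first assertion. The second follows from Proposition 4.3 and Slutsky's lemma. $\square$

The same inequality gives a uniform statement, which is not needed for Theorem 4.1.

**Corollary 4.6.** *Under Assumption 1 (ii)–(iii),*

$$\sup_{t\in(a,b]}|\tilde g_n(t)-\hat g_n(t)|=O_p(n^{-1/2}).$$

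*Proof.* Take $u=a$ in (3.2) and use $\bar F_n\le MH_n$ to obtain

$$\sup_{t\in(a,b]}g_n^\circ(t)\le\sup_{v>a}\frac{\mathbb F_n(v)}{H_n(v)}\le M\max_i\sup_{v>a}\frac{\mathbb F_{i,n_i}(v)}{F_i(v)}.$$

By Daniels' theorem [5], each of the last suprema exceeds $z\ge1$ with probability $1/z$. So the left side is $O_p(1)$, and Proposition 4.2 applies. $\square$

## 5. Limit distribution of the oracle estimator $g_n^\circ$

It remains to prove Proposition 4.3. The pooled observations are not identically distributed, so we give the classical argument in full.

We use two textbook facts about the empirical process $\alpha_N=\sqrt N(\mathbb F_N-F)$ of $N$ independent observations from a density $f\le B$ that is continuous at $t_0$.

**(E1)** There is a universal constant $C_0$ such that, for all $N$ and all $\delta>0$,

$$\mathbb E\sup_{|t-t_0|\le\delta}|\alpha_N(t)-\alpha_N(t_0)|\le C_0\sqrt{B\delta}.$$

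This is Theorem 2.14.1 of [19], applied to indicators of intervals.

**(E2)** If $\delta\to0$ and $N\delta\to\infty$, then for every $R>0$ the process

$$y\mapsto\delta^{-1/2}[\alpha_N(t_0+y\delta)-\alpha_N(t_0)]$$

converges weakly in $\ell^\infty[-R,R]$ to $\sqrt{f(t_0)}\,\mathbb W$. This is the limit theorem for the local empirical process; see [18, Example 19.29] or [19, Theorem 2.11.22].

We also use the following well-known scaling property, which is proved in the Appendix.

**Lemma 5.1.** *For $\rho,\beta>0$ and $x\in\mathbb R$, the process $\rho\mathbb W(y)-\beta y^2-xy$ almost surely has a unique maximizer. The maximizer has the continuous distribution of $(\rho/\beta)^{2/3}\mathbb Y-x/(2\beta)$.*

*Proof of Proposition 4.3.* Fix $x\in\mathbb R$, and put

$$c_n\triangleq g_0(t_0)+xn^{-1/3},\qquad\Gamma_n\triangleq\mathbb F_n-c_nH_n.$$

For those $y$ with $t_0+yn^{-1/3}\in[a,b]$, define

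$$Z_n(y)\triangleq n^{2/3}[\Gamma_n(t_0+yn^{-1/3})-\Gamma_n(t_0)],$$

and let $S_n^-\triangleq\sup_{y\le0}Z_n(y)$ and $S_n^+\triangleq\sup_{y\ge0}Z_n(y)$.

Let $(\sigma,\tau]$ be the block of $g_n^\circ$ that contains $t_0$. If $g_n^\circ(t_0)\le c_n$, then (3.1) gives $\Gamma_n(v)\le\Gamma_n(\sigma)$ for all $v\ge t_0$. If $g_n^\circ(t_0)>c_n$, it gives $\Gamma_n(u)\le\Gamma_n(\tau)$ for all $u<t_0$. We obtain Groeneboom's switch relation [9] in the form

$$\{S_n^->S_n^+\}\subset\{g_n^\circ(t_0)\le c_n\}\subset\{S_n^-\ge S_n^+\}.\tag{5.1}$$

With $\alpha_{ni}\triangleq\sqrt{n_i}(\mathbb F_{i,n_i}-F_i)$, we have $Z_n=\xi_n+d_n$, where

$$\xi_n(y)\triangleq\sum_{i=1}^s\lambda_{ni}^{1/2}\,n^{1/6}\big[\alpha_{ni}(t_0+yn^{-1/3})-\alpha_{ni}(t_0)\big],$$

$$d_n(y)\triangleq\int_0^y\Big\{n^{1/3}\big[g_0(t_0+zn^{-1/3})-g_0(t_0)\big]-x\Big\}\,h_n(t_0+zn^{-1/3})\,dz .$$

(i) *Convergence on compact intervals.* Put $\beta\triangleq|g_0'(t_0)|/2$ and $\rho^2\triangleq g_0(t_0)/\eta$. Each $f_i$ is continuous at $t_0$ and bounded by $M^2/m$, and

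$$\sum_i\lambda_if_i(t_0)=\eta g_0(t_0)=\eta^2\rho^2.$$

By (E2) and the independence of the samples, $\xi_n$ converges weakly to $\eta\rho\mathbb W$ on compact intervals. On compact intervals, the integrand of $d_n$ converges uniformly to $-\eta(2\beta z+x)$. Hence, for every $R$, the process $Z_n$ converges weakly in $\ell^\infty[-R,R]$ to

$$Z(y)\triangleq\eta\,[\rho\mathbb W(y)-\beta y^2-xy].$$

(ii) *Tails.* The mean value theorem gives

$$d_n(y)\le-\frac m{2M}\inf|g_0'|\;y^2+\frac Mm|xy|.$$

So there are $\kappa,R_0>0$, not depending on $n$, such that $d_n(y)\le-\kappa y^2$ for $|y|\ge R_0$. By (E1), $\mathbb E\sup_{|y|\le R}|\xi_n(y)|\le C_1\sqrt R$ for all $n$ and $R$, with a fixed constant $C_1$. For $R\ge R_0$, apply Markov's inequality on each range $2^jR\le|y|\le2^{j+1}R$. This gives, uniformly in $n$,

$$\mathbb P\Big(\sup_{|y|\ge R}Z_n(y)\ge0\Big)\le\sum_{j\ge0}\frac{C_1(2^{j+1}R)^{1/2}}{\kappa\,4^jR^2}=O(R^{-3/2}).$$

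Since $Z_n(0)=0$, restricting $y$ to $[-R,R]$ leaves $(S_n^-,S_n^+)$ unchanged outside an event of probability $O(R^{-3/2})$. Also, $Z(y)\to-\infty$ almost surely as $|y|\to\infty$. By (i), the continuous mapping theorem and the usual approximation argument [1, Theorem 3.2],

$$(S_n^-,S_n^+)\xrightarrow{d}(S^-,S^+)\triangleq\Big(\sup_{y\le0}Z(y),\ \sup_{y\ge0}Z(y)\Big).$$

By Lemma 5.1, the maximizer of $Z$ is almost surely unique and nonzero, so $\mathbb P(S^-=S^+)=0$. The probabilities of the two outer events in (5.1) therefore have the same limit, and

$$\mathbb P\big(n^{1/3}[g_n^\circ(t_0)-g_0(t_0)]\le x\big)\to\mathbb P(\arg\max Z<0)=\mathbb P\big(2(\rho^2\beta)^{1/3}\,\mathbb Y\le x\big).$$

Since $\rho^2\beta=\eta^{-1}\big|\tfrac12g_0'(t_0)g_0(t_0)\big|$, this is the assertion. $\square$

## 6. Discussion

The proof separates the two assertions of Theorem 4.1. The equivalence is a finite-sample inequality, and the only probabilistic input it needs is $\Delta_n=O_p(n^{-1/2})$. The derivative of $g_0$ enters only through the limit law of the oracle. No asymptotic result of [2], [3] or [7] is used, so the argument also gives a new proof, under Assumption 1, of the Chernoff limit of $\hat g_n(t_0)$ obtained in [2].

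In Section 7 of [3], the authors raise the possibility that $\sup_t|\hat g_n(t)-\tilde g_n(t)|=o_p(1)$ over the whole support, and they expect a separate analysis near the boundary to be needed for a rate. Corollary 4.6 confirms this convergence under their assumptions and supplies a rate. We do not claim that the rate is optimal.

Lemma 4.5 uses the lower bound on the weights. Like [3], the present article therefore does not cover weights that vanish on the support, such as $w(x)=x$ with $a=0$.

## Appendix A: Proofs of auxiliary lemmas

*Proof of Lemma 3.1.* We have $k\le k(t)$ on $(\sigma,v]$ and $k\ge k(t)$ on $(u,\tau]$. Since $D(\sigma)=D(\tau)=0$ and $D\ge0$,

$$K(\sigma,v]=\int_\sigma^vkq-D(v)\le k(t)\,Q(\sigma,v],$$

$$K(u,\tau]=\int_u^\tau kq+D(u)\ge k(t)\,Q(u,\tau].$$

This is (3.1). The choice $u=\sigma$ shows that the right side of (3.2) is at most $k(t)$. The choice $v=\tau$ shows that it is at least $k(t)$. As the right side depends only on $K$ and $q$, at most one function satisfies (P). $\square$

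*Proof of Lemma 5.1.* The maximizer $\mathbb Y$ is almost surely unique [11, Lemma 2.6] and has a density [4, 9]. Put $y_0\triangleq-x/(2\beta)$ and $\theta\triangleq(\rho/\beta)^{2/3}$. The process

$$\mathbb W^*(z)\triangleq\theta^{-1/2}[\mathbb W(y_0+\theta z)-\mathbb W(y_0)]$$

is a standard two-sided Brownian motion, and $\rho\theta^{1/2}=\beta\theta^2$. At $y=y_0+\theta z$, the process in the lemma therefore equals $\beta\theta^2[\mathbb W^*(z)-z^2]$ plus a term that does not depend on $z$. $\square$

## References

[1] Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

[2] Chan, K. C. G., Ling, H. K., Sit, T. and Yam, S. C. P. (2018). Estimation of a monotone density in $s$-sample biased sampling models. *The Annals of Statistics* **46** 2125–2152.

[3] Chan, K. C. G., Ling, H. K., Sit, T. and Yam, S. C. P. (2021). On asymptotic equivalence of the NPMLE of a monotone density and a Grenander-type estimator in multi-sample biased sampling models. *Electronic Journal of Statistics* **15** 2876–2904.

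[4] Chernoff, H. (1964). Estimation of the mode. *Annals of the Institute of Statistical Mathematics* **16** 31–41.

[5] Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proceedings of the Royal Society of London, Series A* **183** 405–435.

[6] El Barmi, H. and Nelson, P. I. (2002). A note on estimating a non-increasing density in the presence of selection bias. *Journal of Statistical Planning and Inference* **107** 353–364.

[7] Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *The Annals of Statistics* **16** 1069–1112.

[8] Grenander, U. (1956). On the theory of mortality measurement, Part II. *Skandinavisk Aktuarietidskrift* **39** 125–153.

[9] Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol. II* 539–555.

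[10] Huang, J. and Wellner, J. A. (1995). Estimation of a monotone density or monotone hazard under random censoring. *Scandinavian Journal of Statistics* **22** 3–33.

[11] Kim, J. and Pollard, D. (1990). Cube root asymptotics. *The Annals of Statistics* **18** 191–219.

[12] Lopuhaä, H. P. and Nane, G. F. (2013). Shape constrained non-parametric estimators of the baseline distribution in Cox proportional hazards model. *Scandinavian Journal of Statistics* **40** 619–646.

[13] Mammen, E. and Yu, K. (2007). Additive isotone regression. In *Asymptotics: Particles, Processes and Inverse Problems*. IMS Lecture Notes–Monograph Series **55** 179–195.

[14] Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference* 174–176. Cambridge University Press.

[15] Prakasa Rao, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā, Series A* **31** 23–36.

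[16] Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

[17] Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *The Annals of Mathematical Statistics* **35** 876–879.

[18] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[19] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[20] Vardi, Y. (1985). Empirical distributions in selection bias models. *The Annals of Statistics* **13** 178–203.

[21] Westling, T. and Carone, M. (2020). A unified study of nonparametric inference for monotone functions. *The Annals of Statistics* **48** 1001–1024.
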